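\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\A}{\mathcal{A}}

\title{Convergence of the multiplicative Schwarz method for finite element
convection-diffusion matrices with small mesh P\'eclet number and
resolved subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classical one-level multiplicative Schwarz method for Galerkin
discretizations of scalar convection-diffusion equations by Lagrange elements
of any fixed degree on shape-regular simplicial meshes. The matrices are
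nonsymmetric and in general neither $M$- nor $H$-matrices. We prove convergence
under two local conditions. The mesh P\'eclet number and its analogue for the
reaction term must be below a constant. The subdomains must be unions of cells
of a mesh that is coarser by a fixed factor, and must cover its vertex stars
with bounded multiplicity. The diffusion and reaction coefficients are
constant, and the velocity is any bounded field. Nothing is assumed about the
global P\'eclet number or about the number, size and ordering of the
subdomains. We obtain error bounds of maximum norm type, with nonexplicit
constants. For constant velocity the spectral radius decays exponentially with
the P\'eclet number of the overlap. A periodic example shows that with general
index sets the method can diverge, however small the mesh P\'eclet number and
however wide the overlap.
\end{abstract}

\section{Introduction}\label{sec:intro}

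The multiplicative Schwarz method solves a linear algebraic system
\begin{equation}\label{eq:sys}
\A x=y
\end{equation}
by running repeatedly through a list of overlapping index sets and solving
exactly for the unknowns in each of them. Here $\A$ comes from the
convection-diffusion problem
\begin{equation}\label{eq:pde}
Lu\equiv-\epsilon\Delta u+\bb\cdot\nabla u+\beta u=F\ \text{ in }\Omega,
\qquad u=0\ \text{ on }\partial\Omega .
\end{equation}

For the differential equation itself, convergence follows from the maximum
principle, regardless of the strength of the convection~\cite{Lio89}. This
argument carries over to $M$-matrices~\cite{BFNS01,Mat98} and to
$H$-matrices~\cite{BPS04}. Finite element matrices, however, usually lose these
properties when the degree exceeds one or the mesh has obtuse angles, and the
discrete maximum principle can fail on arbitrarily fine meshes~\cite{DDS05}.
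The standard theory for such matrices, due to Cai and Widlund~\cite{CW93},
treats the convection as a perturbation of the diffusion. It requires a coarse
space and sufficiently small subdomains, with a threshold that degenerates as
$\epsilon\to0$.

Echeverr\'ia, Liesen and Tich\'y~\cite{ELT21} drew attention to the lack of a
theory for nonsymmetric matrices outside the classical classes. They derived
error bounds for two subdomains and block tridiagonal matrices that are block
diagonally dominant in the sense of~\cite{ELN18}, and they verified this
property for an upwind difference scheme. For four subdomains with crossing
interfaces they observed convergence in every ordering. Their work extends a
one-dimensional analysis~\cite{ELST18}, which also shows that the method can
diverge for central differences when the mesh P\'eclet number is large.

These results raise the question whether the method converges for the usual
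finite element matrices once the mesh resolves the convection, with no sign or
dominance property assumed. We answer it for subdomains that are
\emph{resolved}, by which we mean that they are unions of cells of an auxiliary
mesh that is a fixed number of refinement levels coarser than the finite
element mesh. Suppose that both meshes are shape regular, that the subdomains
cover the vertex stars of the auxiliary mesh with bounded multiplicity, and
that $h|\bb|/\epsilon$ and $h^2\beta/\epsilon$ are below a constant.
Theorem~\ref{thm:main} then shows that the iteration matrix satisfies
\[
\|T^k\|_*\le C e^{-k/(C\kappa)},\qquad k=0,1,2,\dots,
\]
in a norm of maximum type. The number $\kappa$ is given in terms of the width of
the overlap and of one discrete supersolution. Neither $C$ nor the constants in
the hypotheses depend on $\epsilon$, $\bb$, $\Omega$, or the number, size and
ordering of the subdomains. The interfaces may cross, the flow may recirculate,
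and the bilinear form need not be coercive. We know of no earlier convergence
theorem of this kind without an $M$- or $H$-matrix assumption. The matter is not
one of sufficient overlap: in the periodic Example~\ref{ex:div}, a single
positive matrix entry between two index sets causes divergence for every mesh
P\'eclet number and arbitrarily wide overlap.

Block diagonal dominance is useful in~\cite{ELT21} because it bounds a local
solve with constant one. The weak maximum principles known for finite
elements~\cite{Sch80,LL21} have a larger constant and cannot be iterated.
Instead we study the corrections produced by the adjoint iteration. For the
differential equation and a nonnegative load they are nonnegative, as in
Poincar\'e's sweeping method. For finite elements we replace nonnegativity by a
system of Harnack-type inequalities, which link each correction to those earlier
ones that have acted on it locally. We show that these inequalities can never
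become equalities, so that discretization errors do not accumulate.

The proof uses superapproximation~\cite{NS74} and compactness arguments in the
manner of~\cite{AL87}. Related positivity results concern a single solve; see
\cite{Bou07} for perturbed $M$-matrices, \cite{LP17} for a Harnack inequality for
linear elements, and \cite{DS25} for meshes with local defects. Schwarz
iterations for nonmonotone discretizations have recently been analyzed for two
subdomains by energy decay~\cite{BD26}, and for spherical harmonic
approximations~\cite{Gho26}.

Section~\ref{sec:method} states the method and the assumptions.
Section~\ref{sec:structure} describes the local structure of the corrections,
and Section~\ref{sec:pos} proves their positivity. The error bounds are derived
in Section~\ref{sec:bounds} and applied to model problems in
Section~\ref{sec:appl}. Section~\ref{sec:concl} discusses what remains open.

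\section{The multiplicative Schwarz method}\label{sec:method}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz polytope, let
$\epsilon>0$ and $\beta\ge0$ be constants, let $\bb\in L^\infty(\Omega)^d$, and
put
\[
a(u,v)\equiv\int_\Omega\epsilon\nabla u\cdot\nabla v+(\bb\cdot\nabla u)v+\beta uv .
\]
We use two nested conforming simplicial meshes of $\Omega$, in both of which the
ratio of diameter to inradius is at most $\sigma$. The simplices of the coarser
mesh are called \emph{cells} and those of the finer mesh \emph{elements}. The
words vertex and facet always refer to cells. A cell $K$ has diameter
$\delta_K$, and $h_K$ is the largest diameter of an element in $K$. For a vertex
$z$, the \emph{star} $\omega_z$ is the set of cells containing $z$, and $\phi_z$
is the cellwise linear hat function. We identify a set of cells with its union,
and say that two such sets \emph{meet} if they have a cell in common.

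Let $S$ be the space of continuous functions that are polynomials of degree at
most $p$ on each element, let $\Pi$ be the nodal interpolation onto $S$, and let
$V\equiv S\cap H_0^1(\Omega)$. The matrix $\A$ represents $a$ in the nodal basis
of $V$, and we identify functions with their coefficient vectors. For a set $D$
of cells, $V(D)$ consists of the functions in $V$ that vanish outside $D$. It is
spanned by the basis functions of the nodes interior to $D$. With the
restriction $R_D$ to these nodes we define
\[
A_D\equiv R_D\A R_D^T,\qquad Q_D\equiv I-R_D^TA_D^{-1}R_D\A .
\]
Thus $v-Q_Dv\in V(D)$, and $a(Q_Dv,w)=0$ for $w\in V(D)$. For subdomains
$\Omega_1,\dots,\Omega_J$, the errors of the multiplicative Schwarz method
applied to \eqref{eq:sys} are
\begin{equation}\label{eq:T}
e^{(k)}=T^ke^{(0)},\qquad T\equiv Q_{\Omega_J}\cdots Q_{\Omega_1}.
\end{equation}
No problem is solved on the coarser mesh. It only enters the following
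assumptions, in which $0<\theta\le1$.
\begin{itemize}
\item[(A1)] Every cell satisfies $h_K\le\theta\delta_K$,
$\;\delta_K\|\bb\|_{L^\infty(K)}\le\theta\epsilon\;$ and
$\;\delta_K^2\beta\le\theta\epsilon$.
\item[(A2)] Each $\Omega_j$ is a set of cells. Every star, including those of
boundary vertices, is contained in at least one subdomain and meets at most $q$
of them.
\end{itemize}
If the elements are obtained by refining the cells a fixed number of times, the
second condition in (A1) is a bound on the mesh P\'eclet number.

A star has at most $n_0=n_0(d,\sigma)$ cells, and their diameters are
comparable. We may assume that $q\ge(d+1)n_0$. Throughout, $c$ denotes positive
constants that depend only on $d,p,\sigma,q$, and ``small'' means below a
threshold that depends only on these numbers.

Let $B_K$ be the ball concentric with the inscribed ball of $K$ and of half its
radius. We write $u^\pm\equiv\max\{\pm u,0\}$,
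$\alpha_K\equiv\epsilon\delta_K^{-2}|K|$, and
\[
\mu_K(u)\equiv\frac1{|B_K|}\int_{B_K}u,\qquad
\|u\|_{0,K}^2\equiv\frac1{|K|}\int_K|u|^2,\qquad
\|u\|_{1,K}^2\equiv\|u\|_{0,K}^2+\delta_K^2\|\nabla u\|_{0,K}^2 .
\]
Errors will be measured in the norm
\[
\|u\|_*\equiv\max_K\|u\|_{1,K}.
\]
If no cell contains more than $N$ elements, this norm is equivalent on $S$ to
the $\infty$-norm of the coefficient vector, with constants that depend only on
$d,p,\sigma,N$.

By (A1), the contribution $a_K$ of a cell to $a$ satisfies
\begin{equation}\label{eq:pert}
\Big|a_K(u,v)-\epsilon\int_K\nabla u\cdot\nabla v\Big|
\le2\theta\alpha_K\|u\|_{1,K}\|v\|_{1,K}.
\end{equation}
We also have the superapproximation property~\cite{NS74}
\begin{equation}\label{eq:super}
\|\phi_z^iv-\Pi(\phi_z^iv)\|_{1,K}\le c\theta\|v\|_{1,K},\qquad v\in S,\quad i=1,2 .
\end{equation}
It follows from the interpolation estimate and the inverse inequality on each
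element, because the derivatives of $v$ of order $p+1$ vanish there.

\section{Structure of the corrections}\label{sec:structure}

Two cells are \emph{adjacent} if they share a facet. A \emph{patch} is a
nonempty set of cells that have a common vertex and are connected under
adjacency. A facet of a patch is \emph{free} if it belongs to only one of its
cells. The maximal patches in $D\cap\omega_z$ are the \emph{components of $D$ at
$z$}. If $P$ is such a component, a free facet of $P$ either is opposite to $z$
or lies on $\partial D$. Hence
\begin{equation}\label{eq:cut}
1_P\,\Pi(\phi_z^iv)\in V(P)\qquad\text{for }v\in V(D),\quad i=1,2 .
\end{equation}
Since $\Omega$ is Lipschitz, every star is a patch.

A finite or infinite sequence $D_1,D_2,\dots$ of nonempty subsets of a set $D$ of
cells is \emph{admissible in $D$} if the following holds for every component $P$
of $D$ at a vertex: in the subsequence of the terms that meet $P$, any $q$
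successive terms include one that contains $P$. By (A2), the periodic repetition
of the subdomains in any order is admissible in $\Omega$.

A \emph{load} on $D$ is a functional $f=\sum_{K\in D}f_K$ on $S$, together with
numbers $g_K\ge0$, where the $f_K$ are linear and
\begin{equation}\label{eq:load}
\Big|\alpha_K^{-1}f_K(v)-\frac{g_K}{|K|}\int_Kv\Big|\le\theta g_K\|v\|_{1,K},
\qquad v\in S .
\end{equation}
The \emph{standard load} has $g_K=1$ and a vanishing left-hand side in
\eqref{eq:load}. The loads form a convex cone that spans the dual of $V(D)$.

\begin{definition}
A \emph{correction sequence} consists of an admissible sequence $(D_t)$, loads
$f_t$ on $D_t$ with numbers $g_{t,K}$, and functions $w_t\in V(D_t)$, such that
the residual
\[
r_t(v)\equiv\sum_{s\le t}\big(f_s(v)-a(v,w_s)\big),\qquad v\in S,
\]
vanishes on $V(D_t)$ for every $t$. We put $r_0\equiv0$ and
$\mu_{t,K}\equiv\mu_K(w_t)$, and $g_{t,K}\equiv0$ for $K\notin D_t$.
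\end{definition}

The $w_t$ are the corrections of the Schwarz method for $\A^T$. A solve on a set
containing a patch $P$ erases the residual inside $P$, so that locally only the
later corrections matter. To express this, we call $(P,t_0,t)$ a \emph{window}
if $P$ is a patch, $t_0<t$, either $t_0=0$ or $P\subset D_{t_0}$, and
$P\not\subset D_s$ for $t_0<s<t$. The window is \emph{complete} if
$P\subset D_t$. A complete window is determined by $P$ and $t$. In every window
\begin{equation}\label{eq:window}
(r_s-r_{t_0})(v)=0\qquad\text{for }v\in V(P\cap D_s),\quad t_0<s\le t,
\end{equation}
and by admissibility at most $q$ of the sets $P\cap D_s$ are nonempty.

We next define the continuous counterpart of \eqref{eq:window}. Let $H(P)$ be
the space of functions that are in $H^1$ on each cell of $P$ and have matching
traces on shared facets. For $E\subset P$, let $H_0(E)$ be the subspace of
functions that vanish outside $E$ and on the free facets of $P$. This is the
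space $H_0^1$ of the interior of $E$, since faces of codimension two have zero
capacity. A \emph{local system} on $P$ consists of nonempty sets
$E_1,\dots,E_n\subset P$, where $n\le q$ and $E_i\ne P$ for $i<n$, of functions
$w_i\in H(P)$, and of numbers $g_{i,K}\ge0$. Both $w_i$ and $g_{i,K}$ vanish
outside $E_i$, and with
\[
W_i\equiv\sum_{k\le i}w_k,\qquad G_i|_K\equiv\delta_K^{-2}\sum_{k\le i}g_{k,K}
\]
we require
\begin{equation}\label{eq:local}
\int_P\nabla W_i\cdot\nabla\varphi=\int_PG_i\varphi
\qquad\text{for }\varphi\in H_0(E_i),\quad i=1,\dots,n .
\end{equation}
The system is complete if $E_n=P$.

Local systems arise by \emph{passing to the limit}, in the following sense.
Consider a sequence of problems with $\theta\to0$. In each of them take a bounded
number of windows whose patches lie in the stars of the vertices of one cell.
Translate and rescale so that this cell has a vertex at the origin and diameter
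one, and divide the equations by a constant so that $\epsilon=1$. This changes
neither (A1) nor the quantities $g_{s,K}$, $\mu_{s,K}$, $\|w_s\|_{0,K}$,
$\|w_s\|_{1,K}$. Suppose that these are bounded on the windows. Along a
subsequence, the cells form isomorphic complexes, the ordered lists of nonempty
sets $P\cap D_s$ do not change, and the vertices and the $g_{s,K}$ converge.
Identifying corresponding cells by affine maps, we may also assume that the $w_s$
converge on each cell, weakly in $H^1$ and strongly in $L^2$. Now test
\eqref{eq:window} with interpolants of cellwise smooth functions in
$H_0(P\cap D_s)$, which are dense in this space. By \eqref{eq:pert} and
\eqref{eq:load}, each window yields a local system in the limit.

A limit patch keeps the adjacency relation of the sequence; free facets that
come to coincide are not glued. We admit such patches in the definition of a
local system. The same procedure then applies to bounded sequences of local
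systems.

Our first lemma says that the negative parts of the corrections add up to a
subharmonic function.

\begin{lemma}\label{lem:sub}
In a local system let $N_i\equiv\sum_{k\le i}w_k^-$, and let $\Gamma$ be a
possibly empty set of free facets on which all $w_i$ vanish. Then
\begin{equation}\label{eq:sub}
\int_P\nabla N_i\cdot\nabla\varphi\le0,\qquad
\int_P\nabla(N_i+W_i)\cdot\nabla\varphi\le\int_PG_i\varphi
\end{equation}
for all nonnegative $\varphi\in H(P)$ that vanish on the free facets not in
$\Gamma$.
\end{lemma}

\begin{proof}
By truncation it suffices to consider bounded $\varphi$. Suppose that
$u\in H(P)$ satisfies $\int\nabla u\cdot\nabla\varphi\le\int G\varphi$ for all
these $\varphi$. Let $w\in H(P)$ vanish outside $E_i$ and on $\Gamma$, and suppose
that $u+w$ satisfies the same inequality for nonnegative
$\varphi\in H_0(E_i)$. Put $Z\equiv\min\{kw^+,1\}$. We test the inequality for
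$u$ with $\varphi(1-Z)$ and that for $u+w$ with $\varphi Z\in H_0(E_i)$. Adding
the results and using $\nabla w\cdot\nabla Z\ge0$ gives
\[
\int\nabla u\cdot\nabla\varphi+\int Z\,\nabla w\cdot\nabla\varphi\le\int G\varphi .
\]
Letting $k\to\infty$, we see that $u+w^+$ satisfies the same inequality as $u$.

Now \eqref{eq:sub} follows by induction on $i$, the case $i=0$ being trivial.
For the first inequality take $u=N_{i-1}$, $w=-w_i$ and $G=0$. The hypothesis on
$u+w=(N_{i-1}+W_{i-1})-W_i$ holds by \eqref{eq:local} and $G_{i-1}\le G_i$. For the
second take $u=N_{i-1}+W_{i-1}$, $w=w_i$ and $G=G_i$. Then $u+w=N_{i-1}+W_i$ and
$u+w^+=N_i+W_i$.
\end{proof}

If all $w_i$ are nonnegative, then \eqref{eq:local} and \eqref{eq:sub} give, in
the weak sense,
\begin{equation}\label{eq:superharm}
-\Delta W_i\le G_i\ \text{ in }P,\qquad
-\Delta w_i\ge G_i-G_{i-1}\ge0\ \text{ in }E_i .
\end{equation}
We will use two classical inequalities~\cite[Theorems 8.17 and 8.18]{GT01}. Let
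$O$ be the interior of a cell or of two adjacent cells, scaled to diameter one.
Let $B\subset O$ be a union of balls whose radii and distances from $\partial O$
are at least $c^{-1}$, and let $u\ge0$ in $O$. If $-\Delta u\ge0$, then
$\int_Bu\le c\inf_Bu$ (weak Harnack inequality). If $-\Delta u=G$, then
$\sup_Bu\le c(\inf_Bu+\sup|G|)$.

\begin{lemma}\label{lem:harnack}
There is a constant $\Lambda_1=\Lambda_1(d,\sigma,q)\ge2$ such that every complete
local system with nonnegative $w_1,\dots,w_n$ satisfies
\[
\sum_{i=1}^n\big(\mu_{K'}(w_i)+g_{i,K'}\big)\le\tfrac12\Lambda_1\,\mu_K(w_n)
\qquad\text{for all }K,K'\in P .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:superharm} and comparison with a quadratic function on the
inscribed ball, $g_{i,K}\le c\mu_K(w_i)$. By the weak Harnack inequality,
$\mu_{K'}(w_i)\le c\mu_K(w_i)$ for adjacent $K,K'\in E_i$. If $i<n$, then
$E_i\ne P$, and so every cell of $E_i$ is connected within $E_i$ to a cell $K_1$
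that is adjacent to some $K_2\in P\setminus E_i$. It suffices to show that
\begin{equation}\label{eq:step}
\mu_{K_1}(w_i)\le c\,\mu_{K_1}(w_j)\quad\text{for some $j>i$ with $K_1\in E_j$},
\end{equation}
since fewer than $q$ such steps lead to the connected set $E_n=P$.

Let $O$ be the interior of $K_1\cup K_2$, scaled to diameter one, and let $x_0$
be the barycenter of the common facet. Among the indices $k$ with
$K_1,K_2\in E_k$, let $j$ be the first after $i$ and $j_0$ the last before $i$,
with $j_0=0$ if there is none. Put
\[
U\equiv W_j-W_{j_0},\qquad Y\equiv W_{j-1}-W_{j_0},\qquad G\equiv G_j-G_{j_0}.
\]
In $O$ we have $-\Delta U=G$, $-\Delta Y\le G$ and $0\le w_i\le Y\le U$. Moreover
$Y$ vanishes on the common facet, because each $w_k$ with $j_0<k<j$ vanishes on
$K_1$ or on $K_2$.

Comparison on the inscribed balls and the weak Harnack inequality give
$G\le cU(x_0)$. Hence $c^{-1}U(x_0)\le U\le cU(x_0)$ on $B_{K_1}$ and on a ball
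about $x_0$ of radius $\varrho\ge c^{-1}$. Choose coordinates $(x',x_d)$ centered
at $x_0$ in which the facet lies in $\{x_d=0\}$. On each half of this ball, the
comparison principle bounds $Y$ by
\[
cU(x_0)\big(|x'|^2+2d\varrho|x_d|-dx_d^2\big).
\]
Therefore $w_j=U-Y\ge c^{-1}U(x_0)$ on a smaller ball about $x_0$, whose radius is
still bounded below. Since $w_j$ is superharmonic in $O$, we obtain
$U(x_0)\le c\mu_{K_1}(w_j)$. Together with
$\mu_{K_1}(w_i)\le\mu_{K_1}(U)\le cU(x_0)$ this proves \eqref{eq:step}.
\end{proof}

Finally, for every $\tau>0$ there is a constant $c_\tau=c_\tau(d,\sigma)$ such
that
\begin{equation}\label{eq:ehrling}
\|w\|_{0,K}\le\tau\|w\|_{1,K}+c_\tau\mu_K(w)
\quad\text{for all nonnegative superharmonic }w\in H^1(K).
\end{equation}
Otherwise there would be a sequence with $\|w\|_{0,K}=1$, $\|w\|_{1,K}\le1/\tau$
and $\mu_K(w)\to0$. Its limit would be nonnegative, superharmonic and nonzero, but
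would vanish on a ball, which is impossible.

\section{Positivity of the corrections}\label{sec:pos}

The following property replaces nonnegativity in the discrete problem. It
involves $\Lambda_1$ from Lemma~\ref{lem:harnack} and two constants
$\Lambda_2\ge1$ and $\eta>0$. We will fix $\Lambda_2$, $\eta$ and $\theta$ in this
order.

\begin{definition}
A correction sequence is \emph{positive} if, for every complete window
$(P,t_0,t)$ and all $K,K'\in P$,
\begin{align}
\sum_{t_0<s\le t}(\mu_{s,K'}+g_{s,K'})&\le\Lambda_1\,\mu_{t,K},\label{eq:P1}\\
\|w_t\|_{0,K}&\le\Lambda_2\,\mu_{t,K},\label{eq:P2}\\
\|w_t^-\|_{0,K}&\le\eta\,\mu_{t,K}.\label{eq:P3}
\end{align}
\end{definition}

A single cell is a patch. In a positive sequence we therefore have
$\mu_{t,K}\ge0$ for all $t$ and $K$, with strict inequality if $g_{t,K}>0$.

\begin{lemma}\label{lem:cacc}
If $\theta$ is small, every positive correction sequence satisfies
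\begin{equation}\label{eq:P4}
\|w_t\|_{1,K}\le c_1\Lambda_2\,\mu_{t,K}.
\end{equation}
The constant $c_1$ and the threshold for $\theta$ depend only on $d,p,\sigma,q$,
and not on $\Lambda_2$ or $\eta$.
\end{lemma}

\begin{proof}
Let $(P,t_0,t)$ be a complete window in which $P$ is a component of $D_t$ at $z$.
Its \emph{predecessors} at $z$ are the complete windows $(P',s_0,s)$ with
$t_0<s<t$ in which $P'$ is a component of $D_s$ at $z$ that meets $P$. In a chain
of successive predecessors, all patches lie in one component of $D$ at $z$. No
$D_s$ with $s<t$ in the time span of the chain contains this component. By
admissibility, the chain has at most $q$ members.

For $K\in D_t$, let $\mathcal W(t,K)$ consist of all complete windows $(P,t_0,t)$
with $K\in P$, together with the iterated predecessors at $z$ of those in which
$P$ is a component of $D_t$ at a vertex $z$. This family has bounded size. Let
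$\mathcal N(t,K)$ be the set of pairs $(s,K')$ with $K'\in D_s$ that occur in its
windows. Applying \eqref{eq:P1} along the chains gives
\begin{equation}\label{eq:nbr}
\mu_{s,K'}+g_{s,K'}\le\Lambda_1^q\,\mu_{t,K}\qquad\text{for }(s,K')\in\mathcal N(t,K).
\end{equation}

Rescale so that $\delta_K=\epsilon=1$, and let $m$ be the maximum of
$\|w_s\|_{0,K'}+g_{s,K'}+\theta^{1/2}\|w_s\|_{1,K'}$ over $\mathcal N(t,K)$. Let
$(P,s_0,s)$ be a window in one of the chains at $z$. By \eqref{eq:cut}, we may
test its last equation \eqref{eq:window} with $1_P\Pi(\phi_z^2w_s)$. Using
\eqref{eq:pert}, \eqref{eq:super} and \eqref{eq:load}, we find
\begin{equation}\label{eq:energy}
\sum_{s_0<i\le s}\int_P\nabla w_i\cdot\nabla(\phi_z^2w_s)\le cm^2 .
\end{equation}
The product rule and Young's inequality turn this into
\[
\|\phi_z\nabla w_s\|_{L^2(P)}\le cm+c\sum_{s_0<i<s}\|\phi_z\nabla w_i\|_{L^2(P)} .
\]
Each term of the last sum is bounded by a sum of left-hand sides belonging to
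predecessors. After at most $q$ steps of this recursion we obtain
$\|\phi_z\nabla w_t\|_{L^2(K)}\le cm$. Summation over the vertices of $K$ gives
$\|w_t\|_{1,K}\le cm$.

Let $X$ be the smallest number with $\|w_t\|_{1,K}\le X\mu_{t,K}$ for all $K$ and
all $t$ up to a given time. It is finite by \eqref{eq:P2}. From \eqref{eq:P2} and
\eqref{eq:nbr} we get $X\le c\Lambda_1^q(\Lambda_2+1+\theta^{1/2}X)$, and for small
$\theta$ the last term can be absorbed.
\end{proof}

If $D$ is a patch, $\bb=0$ and $\beta=0$, then by the Friedrichs inequality the
solution $w\in V(D)$ for the standard load satisfies
$\|w\|_{1,K}\le c_2=c_2(d,\sigma)$. We now fix
\begin{equation}\label{eq:L2}
\Lambda_2\equiv\max\{1,\;4c_\tau,\;c_2\Lambda_1\},\qquad\tau\equiv1/(4c_1),
\end{equation}
with $c_\tau$ from \eqref{eq:ehrling}. The next lemma is the central step.

\begin{lemma}\label{lem:strict}
For every small $\eta$ there is a $\theta_0(\eta)>0$ such that, for
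$\theta\le\theta_0(\eta)$, the inequalities \eqref{eq:P1}--\eqref{eq:P3} are
strict in every positive correction sequence whenever $\mu_{t,K}>0$.
\end{lemma}

\begin{proof}
Otherwise there are numbers $\eta_k\to0$ such that, for each $k$ and arbitrarily
small $\theta$, equality holds in one of the inequalities for some positive
sequence and some pair $(t,K)$. We normalize so that $\mu_{t,K}=1$. By
\eqref{eq:P4} and \eqref{eq:nbr}, the data on $\mathcal N(t,K)$ are bounded
independently of $k$ and $\theta$.

First fix $k$ and pass to the limit $\theta\to0$. The windows in
$\mathcal W(t,K)$ become complete local systems, whose functions we denote by
$w_s^{(k)}$. The bounds and the equality persist. For a window $(P,s_0,s)$ in one
of the chains at $z$, the function $\phi_z^2(w_s^{(k)})^-$ lies in $H_0(P)$. The
first inequality of Lemma~\ref{lem:sub} therefore shows that \eqref{eq:energy}
holds for the negative parts, with right-hand side zero. The recursion that
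follows \eqref{eq:energy}, combined with \eqref{eq:P3} and \eqref{eq:nbr}, gives
\begin{equation}\label{eq:neg}
\|(w_t^{(k)})^-\|_{1,K}\le c\max_{\mathcal N(t,K)}\|(w_s^{(k)})^-\|_{0,K'}\le c\,\eta_k .
\end{equation}

Now pass to the limit $k\to\infty$, along a subsequence on which equality holds
in the same inequality. We obtain complete local systems with nonnegative
functions. Let $w$ be the limit of $w_t^{(k)}$ on $K$. It is superharmonic by
\eqref{eq:superharm} and has $\mu_K(w)=1$, so $w>0$ almost everywhere in $K$.

Equality in \eqref{eq:P1} contradicts Lemma~\ref{lem:harnack}. Equality in
\eqref{eq:P2} is impossible because \eqref{eq:ehrling}, \eqref{eq:P4} and
\eqref{eq:L2} give
\[
\|w\|_{0,K}\le\tau c_1\Lambda_2+c_\tau\le\Lambda_2/2 .
\]
If equality holds in \eqref{eq:P3}, the functions $y_k\equiv(w_t^{(k)})^-/\eta_k$
satisfy $\|y_k\|_{0,K}=1$. By \eqref{eq:neg}, a subsequence converges in $L^2(K)$
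to a nonzero function. Along a further subsequence, however, $w_t^{(k)}\to w>0$
almost everywhere, and hence $y_k\to0$ almost everywhere. This is again a
contradiction.
\end{proof}

We also need to know that the residual left on the boundary of a subdomain is
positive and controls the corrections nearby. Let $r_t^P$ denote the
contribution of the cells of $P$ to $r_t$.

\begin{lemma}\label{lem:flux}
Let $\eta$ and $\theta$ be small, consider a positive correction sequence that is
admissible in $D$, and let $P$ be a component of $D$ at $z$. Suppose that $t_0=0$
or $P\subset D_{t_0}$, and that $z$ is not an interior point of $D_s$ for any
$t_0<s\le t$. Then
\[
(r_t^P-r_{t_0}^P)(\phi_z)\ge c^{-1}\sum_{t_0<s\le t}\,\sum_{K\in P}
\alpha_K(\mu_{s,K}+g_{s,K}).
\]
\end{lemma}

\begin{proof}
After splitting the time interval at the indices $s$ with $P\subset D_s$, we may
assume that $(P,t_0,t)$ is a window. If the lemma is false, there is a sequence of
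rescaled examples with $\eta,\theta\to0$ in which the double sum equals one and
the left-hand side has a nonpositive upper limit. By \eqref{eq:P4} we can pass to
the limit. We obtain a local system, not identically zero, with nonnegative $w_i$
that vanish on the set $\Gamma$ of free facets containing $z$. Put
\[
\nu_i(\varphi)\equiv\int_PG_i\varphi-\nabla W_i\cdot\nabla\varphi .
\]
These functionals are nonnegative on the test functions of Lemma~\ref{lem:sub},
and $\nu_n(\phi_z)\le0$. Hence $\nu_n(\varphi)=0$ for every nonnegative
$\varphi\in H(P)$ that is bounded by a multiple of $\phi_z$. For such $\varphi$,
\[
\int_P\nabla w_n\cdot\nabla\varphi=\int_P(G_n-G_{n-1})\varphi+\nu_{n-1}(\varphi)
\ge\int_P(G_n-G_{n-1})\varphi\ge0 .
\]
Thus $w_n$ is superharmonic in every cell and across every shared facet of $P$,
and its extension by zero is superharmonic across every facet in $\Gamma$. The
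assumption on $z$ means that $E_n\ne P$ or $\Gamma\ne\emptyset$. The strong
minimum principle gives $w_n=0$, and then $G_n=G_{n-1}$. Consequently
$\nu_{n-1}=\nu_n$, and we can repeat the argument. It follows that the whole
system vanishes, a contradiction.
\end{proof}

We fix $\eta$ so small that Lemmas~\ref{lem:strict} and~\ref{lem:flux} apply and
that $4\eta|K|\le|B_K|$ for all cells. In a positive sequence, \eqref{eq:P3} then
implies
\begin{equation}\label{eq:mean}
\int_K\gamma w_t\ge\tfrac12|B_K|\,\mu_{t,K}\inf_K\gamma
\qquad\text{if }\gamma\ge0\text{ and }\sup_K\gamma\le2\inf_K\gamma .
\end{equation}

\begin{theorem}\label{thm:pos}
Suppose that \textup{(A1)} holds with a small $\theta$. Then $A_D$ is nonsingular
for every nonempty set $D$ of cells, and every correction sequence is positive.
\end{theorem}

\begin{proof}
Call $D$ \emph{good} if $A_D$ is nonsingular and the sequence with the single term
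$D$ and the standard load is positive.

\emph{Step 1: a correction sequence whose sets $D_t$ are good is positive.}
We may assume that the sequence is finite. Keep the sets fixed and let the loads
vary in the convex set on which $g_{t,K}>0$ for all $K\in D_t$. The corrections
depend continuously on the loads. The loads that give a positive sequence form a
relatively closed subset, which is also relatively open by
Lemma~\ref{lem:strict}.

This subset is nonempty. Indeed, suppose that suitable loads have been chosen up
to time $t-1$, and let $f_t$ be $\lambda$ times the standard load. After division
by $\lambda$, the inequalities at time $t$ tend, as $\lambda\to\infty$, to those of
the one-term sequence on $D_t$. These are strict by Lemma~\ref{lem:strict}, so a
large $\lambda$ will do. By connectedness the subset is the whole set. Loads with
some $g_{t,K}=0$ are limits of the loads just considered.

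\emph{Step 2: if $\bb=0$ and $\beta=0$, every patch $D$ is good.}
Here $A_D$ is positive definite. If there were counterexamples with $\theta\to0$,
we could pass to the limit, since $\|w_1\|_{1,K}\le c_2$. The limit $w\in H_0(D)$
solves a Poisson problem with positive right-hand side, so $w\ge0$.
Lemma~\ref{lem:harnack} with $n=1$ gives
$\mu_{K'}(w)+1\le\frac12\Lambda_1\mu_K(w)$, and hence
$\|w\|_{0,K}\le c_2\le\frac12\Lambda_2\mu_K(w)$. Thus
\eqref{eq:P1}--\eqref{eq:P3} are strict in the limit, a contradiction.

\emph{Step 3: if $\bb=0$ and $\beta=0$, every $D$ is good.}
Let $(D_t)$ run periodically through all components of $D$ at all vertices. This
sequence is admissible in $D$ because $q\ge(d+1)n_0$. Apply the standard load of
each cell at the first time that the cell occurs. By Steps 1 and 2, the resulting
correction sequence is positive. The spaces $V(D_t)$ span $V(D)$ by
\eqref{eq:cut}, and the multiplicative Schwarz method converges for symmetric
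positive definite matrices; see, e.g., \cite{BFNS01}. So $\sum_tw_t$ converges to
the solution $w\in V(D)$ for the standard load.

Summing \eqref{eq:P2} and \eqref{eq:P3} over $t$ gives these inequalities for $w$.
For a patch $P\subset D$, the time intervals of its complete windows partition
$\{1,2,\dots\}$. Summing \eqref{eq:P1} over them gives
$\mu_{K'}(w)+1\le\Lambda_1\mu_K(w)$ for $K,K'\in P$.

\emph{Step 4: every $D$ is good for the given coefficients.}
Replace $(\bb,\beta)$ by $(\lambda\bb,\lambda\beta)$ with $0\le\lambda\le1$, which
preserves (A1). By Step 3, Lemma~\ref{lem:strict} and continuity, $D$ remains good
as $\lambda$ increases, as long as $A_D$ remains nonsingular. Suppose that $A_D$
first becomes singular at $\lambda_*$. Since the loads span the dual of $V(D)$, the
solution for some load is unbounded as $\lambda\uparrow\lambda_*$. These solutions
are positive by Step 1. Normalizing them and taking a limit, we obtain at
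$\lambda_*$ a positive one-term sequence with zero load and $w_1\ne0$. By
\eqref{eq:mean},
\[
\sum_zr_1(\phi_z)=r_1(1)=-\lambda_*\beta\int_Dw_1\le0 .
\]
The terms with $z$ interior to $D$ vanish, and Lemma~\ref{lem:flux} applies to
each component of $D$ at every other vertex. Hence $\mu_{1,K}=0$ for every cell
with a vertex on $\partial D$. Every cell of $D$ is connected to such a cell
through adjacent cells of $D$. So \eqref{eq:P1} and \eqref{eq:P2} give $w_1=0$, a
contradiction. The theorem now follows from Step 1.
\end{proof}

\section{Error bounds}\label{sec:bounds}

Assume (A1) with a small $\theta$, and (A2). Fix a cell $K_0$ and a load $f$ on
$K_0$ with $g_{K_0}=1$, and write $\alpha\equiv\alpha_{K_0}$. For any given
$u\in S$, the freedom in \eqref{eq:load} allows us to choose $f$ so that
\begin{equation}\label{eq:dual}
|f(u)|\ge\theta\alpha\|u\|_{1,K_0}.
\end{equation}
Let $(D_t)$ be the periodic repetition of $\Omega_J,\dots,\Omega_1$. Apply $f$ at
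the first time $t_*$ with $K_0\in D_{t_*}$, and no load at any other time. The
resulting correction sequence is positive by Theorem~\ref{thm:pos}.

For $t<t_*$ we have $w_t=0$ and $f(Q_{D_t}v)=f(v)$. Since $r_t$ vanishes on
$V(D_t)$ and $a(Q_{D_t}v,w_t)=0$, we also have $r_{t_*}(v)=f(Q_{D_{t_*}}v)$, and
$r_t(v)=r_{t-1}(Q_{D_t}v)$ for $t>t_*$. Therefore
\begin{equation}\label{eq:adj}
r_{kJ}(v)=f(T^kv),\qquad v\in V,\quad k\ge1 .
\end{equation}

Let $t_z$ be the last time $s\le t$ with $\omega_z\subset D_s$, or $t_z=0$ if there
is none. By (A2), $t_z>t-J$. We define
\[
m_z(s,t)\equiv\sum_{s<i\le t}\,\sum_{K\in\omega_z}\alpha_K(\mu_{i,K}+g_{i,K}),
\qquad M_t\equiv\sum_zm_z(t_z,t).
\]
From \eqref{eq:pert}, \eqref{eq:super}, \eqref{eq:load} and \eqref{eq:P4} we get
\begin{equation}\label{eq:upper}
\big|(r_t-r_s)(\Pi(\phi_zu))\big|\le c\,m_z(s,t)\max_{K\in\omega_z}\|u\|_{1,K},
\qquad u\in S .
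\end{equation}
If $z$ is an interior vertex or $u\in V$, then $\Pi(\phi_zu)\in V(\omega_z)$, and
hence
\begin{equation}\label{eq:reset}
r_{t_z}(\Pi(\phi_zu))=0 .
\end{equation}

\begin{lemma}\label{lem:stab}
For $t\ge t_*$, $u\in S$ and $v\in V$ we have
\begin{equation}\label{eq:stab}
\sum_{z\in\partial\Omega}m_z(0,t)\le c\alpha,\qquad
|r_t(u)|\le c\alpha\|u\|_*,\qquad|r_t(v)|\le cM_t\|v\|_* .
\end{equation}
Moreover, $\|T^k\|_*\le c/\theta$ for all $k\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:flux} and \eqref{eq:reset}, $m_z(t_z,t)\le c\,r_t(\phi_z)$ at
interior vertices and $m_z(0,t)\le c\,r_t(\phi_z)$ at boundary vertices. By
\eqref{eq:mean},
\[
\sum_zr_t(\phi_z)=r_t(1)=f(1)-\beta\sum_{s\le t}\int_\Omega w_s\le f(1)\le2\alpha .
\]
This proves the first inequality. The other two follow by writing
$u=\sum_z\Pi(\phi_zu)$ and using \eqref{eq:upper} and \eqref{eq:reset}. The bound
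on $\|T^k\|_*$ follows from \eqref{eq:dual} and \eqref{eq:adj}, since $K_0$ is
arbitrary.
\end{proof}

The rate of convergence involves two further objects. The first is a partition of
unity $\chi_1,\dots,\chi_J\in C^2(\overline\Omega)$ with
\begin{equation}\label{eq:pu}
\chi_j\ge0,\qquad\chi_j=0\text{ outside }\Omega_j,\qquad
|\nabla\chi_j|\le\ell^{-1},\qquad|\nabla^2\chi_j|\le\ell^{-2}.
\end{equation}
By (A2) it exists for some $\ell>0$, which measures the width of the overlap. The
second is a discrete supersolution $\psi\in S$, with arbitrary boundary values,
such that
\begin{equation}\label{eq:psi}
a(\psi,v)=\int_\Omega\gamma v\quad\text{for }v\in V,\qquad
\text{where }\gamma\ge1\text{ and }\sup_K\gamma\le2\inf_K\gamma\text{ for all }K .
\end{equation}
Since $\A$ is nonsingular, we can always take the Galerkin solution of $L\psi=1$.
It plays the role of the weight vector $\A^{-1}[1,\dots,1]^T$ in the theory of
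$M$-matrices. With $\delta\equiv\max_K\delta_K$ we put
\begin{equation}\label{eq:kappa}
\kappa\equiv1+\frac\delta\ell+
\Big(\frac\epsilon{\ell^2}+\frac{\|\bb\|_\infty}\ell+\beta\Big)\|\psi\|_* .
\end{equation}

\begin{lemma}\label{lem:sum}
We have $\sum_{k\ge1}M_{kJ}\le c\kappa\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:mean}, \eqref{eq:psi} and \eqref{eq:stab}, for all $t\ge t_*$,
\begin{equation}\label{eq:occ}
\sum_{s\le t}\sum_K|K|\mu_{s,K}\le c\sum_{s\le t}a(\psi,w_s)
=c\big(f(\psi)-r_t(\psi)\big)\le c\alpha\|\psi\|_* .
\end{equation}
Let $\zeta$ be the sum of the $\phi_z$ over the interior vertices. Then
$\zeta=\sum_jv_j$, where $v_j\equiv\Pi(\chi_j\zeta)\in V(\Omega_j)$. Let $t=kJ$ with
$k\ge1$. For each $j$ there is a time $s\in(t,t+J]$ with $r_s(v_j)=0$, and no load
is applied after time $t$. Hence
\begin{equation}\label{eq:live}
c^{-1}\sum_{z\notin\partial\Omega}m_z(t_z,t)\le r_t(\zeta)=\sum_jr_t(v_j)
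\le\sum_{t<s\le t+J}\,\sum_j|a(v_j,w_s)| .
\end{equation}
We split
\[
v_j=\chi_j+(\Pi\chi_j-\chi_j)-\Pi\big(\chi_j(1-\zeta)\big).
\]
For the first term, $a(\chi_j,w_s)=\int_\Omega(L\chi_j)w_s$. The second satisfies
$\|\Pi\chi_j-\chi_j\|_{1,K}\le c\delta_K^2/\ell^2$. The third vanishes on cells
without a boundary vertex, and its norm on the other cells is at most
$c(1+\delta/\ell)$. Each cell belongs to at most $q$ subdomains, so
\eqref{eq:pert} and \eqref{eq:P4} give
\[
\sum_j|a(v_j,w_s)|\le
c\Big(\frac\epsilon{\ell^2}+\frac{\|\bb\|_\infty}\ell+\beta\Big)\sum_K|K|\mu_{s,K}
+c\Big(1+\frac\delta\ell\Big)\sum_{z\in\partial\Omega}m_z(s-1,s).
\]
We insert this into \eqref{eq:live} and sum over $k$. By \eqref{eq:occ} and
\eqref{eq:stab}, the interior vertices contribute at most $c\kappa\alpha$ to
$\sum_kM_{kJ}$. The boundary vertices contribute at most $c\alpha$, by
\eqref{eq:stab} and $t_z>t-J$.
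\end{proof}

These lemmas yield our main result.

\begin{theorem}\label{thm:main}
There are constants $\theta>0$ and $C$, depending only on $d,p,\sigma,q$, with the
following property. In the setting of Section~\ref{sec:method}, suppose that
\textup{(A1)} and \textup{(A2)} hold. Then $\A$ and all $A_{\Omega_j}$ are
nonsingular, and for every ordering of the subdomains the errors \eqref{eq:T} of
the multiplicative Schwarz method satisfy
\[
\|e^{(k)}\|_*\le C\exp\Big(-\frac k{C\kappa}\Big)\|e^{(0)}\|_*,\qquad k=0,1,2,\dots,
\]
where $\kappa<\infty$ is given by \eqref{eq:kappa}. If no cell contains more than
$N$ elements, the same bound holds in the $\infty$-norm, with $C$ depending also
on $N$.
\end{theorem}

\begin{proof}
Fix a small $\theta$. Nonsingularity is part of Theorem~\ref{thm:pos}. Let
$v\in V$, let $n\ge1$, and choose $f$ so that \eqref{eq:dual} holds for $u=T^nv$. By
Lemma~\ref{lem:sum} there is a $k\in\{1,\dots,n\}$ with $M_{kJ}\le c\kappa\alpha/n$.
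From \eqref{eq:adj} and Lemma~\ref{lem:stab},
\[
\theta\alpha\|T^nv\|_{1,K_0}\le|r_{kJ}(T^{n-k}v)|\le\frac{c\kappa\alpha}{n\theta}\|v\|_* .
\]
Thus $\|T^n\|_*\le c\kappa/(n\theta^2)$, which is at most $1/2$ for
$n=\lceil2c\kappa/\theta^2\rceil$. For this $n$ and all $k\ge0$,
Lemma~\ref{lem:stab} gives $\|T^k\|_*\le(c/\theta)\,2^{-\lfloor k/n\rfloor}$. The
last assertion follows from the equivalence of the norms.
\end{proof}

\section{Application to convection-diffusion model problems}\label{sec:appl}

Theorem~\ref{thm:main} applies to every bounded velocity field. In two common
situations a function $\psi$ can be written down, and the bound then does not
deteriorate as $\epsilon\to0$, provided that the meshes are refined so that (A1)
continues to hold.

\begin{corollary}\label{cor:unif}
Under the assumptions of Theorem~\ref{thm:main}, the factor $\|\psi\|_*$ in
\eqref{eq:kappa} may be replaced by $1/\beta$ if $\beta>0$. It may be replaced by
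$5\operatorname{diam}(\Omega)/b_0$ if $0<b_0\le\bb\cdot\xi\le2b_0$ in $\Omega$ for
some unit vector $\xi$.
\end{corollary}

\begin{proof}
Condition \eqref{eq:psi} holds with $\gamma=L\psi$ for $\psi=1/\beta$ in the first
case, and for $\psi=(\xi\cdot(x-x_0)+3\operatorname{diam}(\Omega))/b_0$ with
$x_0\in\Omega$ in the second.
\end{proof}

The two differential equations considered in~\cite{ELT21} have $\bb=(0,1)$ and
$\bb=(1,1)$ on the unit square. For both we obtain
$\kappa\le c(1+\beta+\ell^{-1}+\epsilon\ell^{-2})$. For the upwind scheme with two
subdomains, it is shown in~\cite{ELT21} that the method becomes faster as
$\epsilon$ decreases. The same effect occurs in our setting, for any number and
ordering of the subdomains.

\begin{theorem}\label{thm:fast}
There are $\theta>0$ and $C$, depending only on $d,p,\sigma,q$, with the following
property. Suppose that \textup{(A1)} and \textup{(A2)} hold and that $\bb\ne0$ is
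constant. Let $R>0$ be such that, for every vertex $x_0$, some subdomain contains
the stars of all vertices $z$ with $|z-x_0|<R$. Then the spectral radius of $T$
satisfies
\[
\rho(T)\le C\exp\Big(-\frac{|\bb|R}{18\sqrt d\,\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
Choose a vertex $x_K$ of each cell. We use the correction sequence of
Section~\ref{sec:bounds} and put $x_0\equiv x_{K_0}$. For $|\xi|\le1$ let
\[
\Psi_\xi(x)\equiv\exp\Big(\frac{(\bb+\frac12|\bb|\xi)\cdot(x-x_0)}{9\epsilon}\Big).
\]
For $\Psi=\Psi_\xi$, the quotient $L\Psi/\Psi$ is a constant that is at least
$|\bb|^2/(36\epsilon)$. For $K\in\omega_z$, (A1) and the interpolation estimate
give
\[
\|\Pi\Psi-\Psi\|_{1,K}\le c\theta\,\delta_K^2|\bb|^2\epsilon^{-2}\Psi(z),\qquad
\|\Pi\Psi-\Psi(z)\|_{1,K}\le c\theta\,\Psi(z).
\]
Let $\theta$ be small. The first estimate, \eqref{eq:P4} and \eqref{eq:mean} imply
$a(\Pi\Psi,w_s)\ge0$. Hence, for $t\ge t_*$, the numbers $r_t(\Pi\Psi)$ are
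nonincreasing and at most $f(\Pi\Psi)\le c\alpha$. By the second estimate,
\eqref{eq:upper} and Lemma~\ref{lem:flux},
\[
c^{-1}\Psi(z)m_z(t_0,t)\le(r_t-r_{t_0})(\Pi(\phi_z\Psi))\le c\,\Psi(z)m_z(t_0,t)
\]
on every time interval to which that lemma applies. Together with
\eqref{eq:reset}, this shows that $\sum_zr_{t_z}(\Pi(\phi_z\Psi))$ is nonnegative
and nondecreasing in $t$. Subtracting it from $r_t(\Pi\Psi)$, we see that
\[
\mathcal E_t(\Psi)\equiv\sum_z(r_t-r_{t_z})(\Pi(\phi_z\Psi))
\]
is nonincreasing for $t\ge t_*$, is at most $c\alpha$, and is comparable to
$\sum_z\Psi(z)m_z(t_z,t)$.

Let $t\in[t_*,J]$ be a time at which $D_t$ is the subdomain associated with $x_0$.
Then $m_z(t_z,t)=0$ for $|z-x_0|<R$. Let $\varrho$ denote the exponential in the
assertion. At every other vertex we have $\Psi_0(z)\le\varrho\,\Psi_\xi(z)$ for one
of the $2d$ signed coordinate vectors $\xi$. Therefore
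$\mathcal E_J(\Psi_0)\le\mathcal E_t(\Psi_0)\le c\varrho\alpha$. By
\eqref{eq:dual}--\eqref{eq:reset}, the norm of $T$ induced by
$\max_K\|v\|_{1,K}\exp(-\bb\cdot x_K/(9\epsilon))$ is at most $c\varrho/\theta$.
\end{proof}

Assumption (A2) does more than provide overlap. It ensures that two subdomains
either are not coupled in $\A$ at all or share a whole cell. The following
example shows what can happen otherwise. It is one-dimensional, with periodic
boundary conditions that close the streamline.

\begin{example}\label{ex:div}
Discretize $-u''+2\pi_hu'+\beta u$ on a circle of length $6n$ by quadratic elements
of length one. The mesh P\'eclet number $\pi_h>0$ is arbitrary. The nodes are the
integers and half-integers modulo $6n$, and for $\beta=0$ the element matrix is
\[
\frac13\begin{bmatrix}
7-3\pi_h&-8+4\pi_h&1-\pi_h\\
-8-4\pi_h&16&-8+4\pi_h\\
1+\pi_h&-8-4\pi_h&7+3\pi_h
\end{bmatrix}.
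\]
As index sets we take the nodes in
\[
I_1=[-n,n],\qquad I_2=[-4n,0],\qquad I_3=[1,4n],
\]
in this order. Every arc of length $n-1$ lies in one of them. Near the origin,
$I_2$ and $I_3$ are coupled only through the corner entries of one element matrix.
We claim that $\rho(T)>1$ if $n$ is large and $\beta>0$ is sufficiently small.

First let $\beta=0$. The local matrices have positive definite symmetric parts, so
$T$ is defined. Eliminating the midpoints from the homogeneous equations gives
\[
(3+3\pi_h+\pi_h^2)(u_i-u_{i-1})=(3-3\pi_h+\pi_h^2)(u_{i+1}-u_i).
\]
After the solve on $I_j=[i,k]$, the error there is thus a constant $y_j$ plus a
multiple of a mode that equals one at $k$ and decays geometrically to the left. As
$n\to\infty$, the equations at the two end nodes tend to
\begin{align*}
(1+\pi_h)u_{i-1}-(8+4\pi_h)u_{i-1/2}+(7+3\pi_h)y_j&=0,\\
6\pi_h(u_k-y_j)+(7-3\pi_h)u_k-(8-4\pi_h)u_{k+1/2}+(1-\pi_h)u_{k+1}&=0 .
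\end{align*}
One sweep maps the six coefficients of the three solves linearly to the next six,
and the nonzero eigenvalues of this map are eigenvalues of $T$. In the limit, the
new coefficients depend only on $y_2$ and $y_3$. Marking new values by a prime, we
find $y_1'=y_2$ and $y_2'=y_3$. The second solve leaves
\[
u_{1/2}=y_1',\qquad u_0=y_1'+\frac{6\pi_h}{7+3\pi_h}(y_2'-y_1'),
\]
and the third solve then gives
\[
y_3'=(1+\vartheta)y_2-\vartheta y_3,\qquad
\vartheta\equiv\frac{6\pi_h(1+\pi_h)}{(7+3\pi_h)^2}>0 .
\]
The limit map has the eigenvalues $1$ and $-(1+\vartheta)$. Hence $\rho(T)>1$ for all
large $n$. For each such $n$, this remains true for small $\beta>0$, and then $\A$
has a positive definite symmetric part.
\end{example}

\section{Concluding discussion}\label{sec:concl}

Under the local conditions (A1) and (A2), the multiplicative Schwarz method
converges for Lagrange finite element discretizations of \eqref{eq:pde} of any
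fixed degree, with bounds of the type known for $M$-matrices. No sign or dominance
property of the matrix has to be verified. Its place is taken by the inequalities
\eqref{eq:P1}--\eqref{eq:P3}, which the corrections inherit from the differential
equation. Three questions are left open.

\subsection*{Size of the constants}
The constants $\theta$ and $C$ come from compactness arguments. We have no
numerical values for them, and we do not know how they depend on $p$ and $q$.
Explicit values would require quantitative versions of Lemmas~\ref{lem:strict}
and~\ref{lem:flux}.

\subsection*{Layer-adapted meshes and stabilized methods}
Shishkin meshes are not uniformly shape regular, and their coarse part violates
(A1). Our results therefore do not contain the bounds of~\cite{ELST18,ELT21} for
such meshes. The divergence for central differences found in~\cite{ELST18} shows
that an extension must depend on the discretization. For stabilized methods at
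large mesh P\'eclet numbers, the local limit problem is no longer the Laplace
equation, and Lemma~\ref{lem:harnack} would need a replacement.

\subsection*{General index sets}
In Example~\ref{ex:div}, the third solve combines values from two different sweeps
with the weights $1+\vartheta$ and $-\vartheta$, and the flow returns the result
before diffusion can damp it. The index sets there are not of the form used in
Section~\ref{sec:method}, even if every element is regarded as a cell. We have not
determined whether divergence at small mesh P\'eclet numbers can also occur in two
or three dimensions when the subdomains are arbitrary unions of elements.

\end{document}
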